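# A Cube-Root Law for the Margin Bound of Support Vector Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang bounded the test error of a support vector machine by its training error at a margin of order $1/(\lambda\sqrt n)$, plus a remainder of order $1/\sqrt n$. We ask what a smaller margin costs. An example shows that, at fixed confidence, dividing the margin by a large $K\le\sqrt n$ multiplies the worst-case remainder by at least order $K^{1/3}$. We prove an upper bound that matches this up to a factor $(\ln K)^{1/3}$, for every bounded kernel and every distribution, provided that $K\lesssim n^{3/10}/\ln n$. Both statements concern $\lambda\gtrsim n^{-1/2}$, where Zhang's margin is at most one. The best stability and complexity bounds charge a factor $K$.

## 1 Introduction

A margin bound estimates the error of a classifier by counting the training examples that it fails to classify with some room to spare. A smaller margin reduces this count but increases the remainder that must be added to it. We study the best possible exchange between the two.

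Let $H$ be a separable Hilbert space of functions with $p(x)=\langle p,q_x\rangle$ and $\|q_x\|\le\kappa$. Given $n$ independent examples $(x_i,y_i)$ from a distribution $D$, with $y_i=\pm1$, the support vector machine is

$$\hat p_n=\arg\min_{p\in H}\Big[\frac1n\sum_{i=1}^n(1-y_ip(x_i))_++\frac\lambda2\|p\|^2\Big].\tag{1}$$

Let $\hat p$ be the minimizer when the average is replaced by the expectation under $D$. We measure margins in units of $\beta=\kappa^2/(\lambda n)$, which bounds the effect of deleting one term of the sum on a prediction. The quantity of interest is

$$G_m=P_{(x,y)\sim D}\big(y\hat p_n(x)\le0\big)-\frac1n\#\{i:y_i\hat p_n(x_i)\le m\beta\}.$$

From the convergence of $\hat p_n$ to $\hat p$, Zhang [12, Theorem 3.3] deduced that for $t\le n/40$, with probability at least $1-3e^{-t}$,

$$G_m\le\sqrt{t/(2n)}\qquad\text{at }m=\sqrt{160nt}.\tag{2}$$

The margin $m\beta$ in (2) is at most one exactly when

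$$\lambda\ge\kappa^2\sqrt{160t/n}.\tag{3}$$

Our goal is to find how far the margin in (2) can be reduced under (3). Let $\varepsilon^*(m)$ be the smallest $\varepsilon$ such that $P(G_m>\varepsilon)\le3e^{-t}$ for all $H$ and $D$, with $n,\lambda,\kappa,t$ fixed. Put

$$\bar t=t+\ln(\sqrt n/m).$$

Under (3), for $2\le t\le\sqrt n$ and $1\le m\le\sqrt{n/t}/200$, we prove

$$\frac1{800}\Big(\frac t{mn}\Big)^{1/3}\le\varepsilon^*(m)\le C\Big[\Big(\frac{\bar t}{mn}\Big)^{1/3}+\frac{\bar t}{m^2}\Big].$$

The cube root dominates the right side when $m\ge(n\bar t^{\,2})^{1/5}$. For smaller $m$ the bounds do not match. Throughout, $C$ denotes absolute constants that may change from line to line.

## 2 Overfitting of a firmly nonexpansive estimator

A map $T:H\to H$ is *firmly nonexpansive* if

$$\|Tx-Tx'\|^2\le\langle Tx-Tx',x-x'\rangle\quad\text{for all }x,x'.\tag{4}$$

The proximal map $Tx=\arg\min_w[\Phi(w)+\frac12\|w-x\|^2]$ of a continuous convex function $\Phi$ has this property [8]. Uniform stability uses only the consequence that $T$ is 1-Lipschitz. We shall also use the direction in which $Tx$ moves.

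We begin with a sample chosen at random from a fixed pool $z_1,\dots,z_\ell$ in the unit ball of $H$. Fix real numbers $N\ge\ell$, $b$, $h>0$ and $s$ with $1\le s\le N/h^2$. For $\epsilon\in\{\pm1\}^\ell$, let

$$w(\epsilon)=T\Big(\sum_{i:\epsilon_i=1}z_i\Big),$$

$$A(\epsilon)=\{i:\epsilon_i=1,\ \langle w(\epsilon),z_i\rangle>b+h\}\cup\{i:\epsilon_i=-1,\ \langle w(\epsilon),z_i\rangle\le b\}.$$

Thus $A(\epsilon)$ consists of the training points with high scores and the held-out points with low scores. We want an upper bound on $2|A(\epsilon)|-\ell$ for uniformly random $\epsilon$. We assume $h\ge1$, since the bound will be trivial otherwise.

We control an exponential moment by the expected number of solutions of a random system of threshold equations. This device is used by Nguyen-Cung and Nguyen [9] in their analysis of uniform stability. The new ingredient is a reflection in the leading eigenspace of the Gram matrix. Together with (4), it leaves at most one solution.

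We need two standard facts, found in [3, Theorem 6.10] and [11, Theorem 7.2.11].

**Theorem 2.1 ([3, 11])** *(a) If $F:\mathbb R^\ell\to\mathbb R$ is convex and 1-Lipschitz and $\epsilon$ is uniform on $\{\pm1\}^\ell$, then $P(F(\epsilon)>EF+\sqrt{8s})\le e^{-s}$.*

*(b) If two centered Gaussian processes satisfy $E(X_u-X_v)^2\le E(Y_u-Y_v)^2$ for all $u,v$, then $E\sup X\le E\sup Y$.*

**Parameters.** Let $a\le1/200$ be a small absolute constant. Until it is fixed, the constants $C$ do not depend on it. Set

$$\theta=a\min\{h^2,(s^2hN)^{1/3}\},\qquad\tau=\theta/N,\qquad k=8\theta/h,\qquad\mu=\min(h,s).$$

Since $1\le s\le N/h^2$, we have $\tau\le a$, $\theta\le aN/h$ and $\theta^2\le a^2sN$. Combining these with the definition of $\theta$ gives $\theta^2\le a^2hN$, $\theta^3\le a^3\mu^2hN$ and $\theta^2s\le a^2\mu^2N$. Hence

$$\theta^2/N\le a^2\mu,\qquad\theta\sqrt{(k+s)/N}\le3a\mu.\tag{5}$$

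Define $Z:\mathbb R^\ell\to H$ by $Zv=\sum_iv_iz_i$. Let $\Pi$ project onto the eigenvectors of $Z^*Z$ with eigenvalue greater than $N/k$. Then $\Pi\preceq(k/N)Z^*Z$, so $\Pi_{ii}\le k/N$ and $\operatorname{tr}\Pi\le k$. In particular,

$$\|v\|_\infty\le\sqrt{k/N}\,\|v\|\quad\text{for }v\in\operatorname{range}\Pi.\tag{6}$$

The operator $Z^\perp=Z(I-\Pi)$ has squared norm at most $N/k$, and its columns $z_i^\perp$ have norm at most one.

**Regular sign vectors.** Call $\epsilon$ *regular* if

$$\|\Pi\epsilon\|\le5\sqrt{k+s},\qquad\Big\|\sum_i\epsilon_i|v_i|z_i\Big\|\le5\sqrt{k+s}\,\|v\|\quad\text{for all }v\in\operatorname{range}\Pi.\tag{7}$$

The function $\|\Pi\epsilon\|$ is convex and 1-Lipschitz, with mean at most $\sqrt k$. For the second condition, consider

$$F(\epsilon)=\sup_{v,u}\sum_i\epsilon_i|v_i|\langle u,z_i\rangle,$$

where $v$ and $u$ range over the unit balls of $\operatorname{range}\Pi$ and $H$. This function is also convex and 1-Lipschitz. By (6),

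$$\sum_i\big(|v_i|\langle u,z_i\rangle-|v_i'|\langle u',z_i\rangle\big)^2\le2\|v-v'\|^2+\frac{2k}N\sum_i\langle u-u',z_i\rangle^2.$$

Let $\zeta$ be a standard Gaussian vector. Jensen's inequality and Theorem 2.1(b) give

$$EF(\epsilon)\le\sqrt{\pi/2}\,EF(\zeta)\le\sqrt\pi\big(E\|\Pi\zeta\|+\sqrt{k/N}\,E\|Z\zeta\|\big)\le4\sqrt k.$$

Since $4\sqrt k+\sqrt{8s}\le5\sqrt{k+s}$, Theorem 2.1(a) shows that $\epsilon$ is regular with probability at least $1-2e^{-s}$.

**A system with at most one solution.** Choose $M\subseteq\{1,\dots,\ell\}$ by including each index independently with probability $\tau$. Let $U_1,\dots,U_\ell$ be uniform on $[-1,1]$, independent of each other and of $M$.

A *pattern* is a vector $c$ with entries $\pm1$ on $M$ and zero elsewhere. For each pattern, put $g=2\Pi c$ and

$$\epsilon^c_i=\begin{cases}c_i&i\in M,\\ \operatorname{sign}(U_i-g_i)&i\notin M,\end{cases}\qquad e_i=\begin{cases}0&i\in M,\\ \operatorname{sign}(U_i)&i\notin M.\end{cases}$$

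The vector $e$ does not depend on $c$. Define $\xi(c)=Z(\epsilon^c-e-c+g)$. Since $c-g=(I-2\Pi)c$ is a reflection of $c$, we have

$$Z\epsilon^c=Ze-Zc+2Z^\perp c+\xi(c).\tag{8}$$

Call $c$ a *solution* if

$$\text{(i) }M\subseteq A(\epsilon^c),\qquad\text{(ii) }\|\xi(c)\|\le\frac h2,\qquad\text{(iii) }\Big\|\sum_{i\in M}z_i^\perp\otimes z_i^\perp\Big\|_{\rm op}\le\frac h2.$$

Suppose that two solutions $c,c'$ differ in $r\ge1$ places, and let $\Delta=w(\epsilon^c)-w(\epsilon^{c'})$. By (i), $(c_i-c_i')\langle\Delta,z_i\rangle>2h$ in each of these places. Therefore $\|\Delta\|>h$ and $\langle\Delta,Z(c-c')\rangle>2hr$. By (iii), $\|Z^\perp(c-c')\|\le\sqrt{2hr}$. Now (4), (8) and (ii) give

$$\begin{aligned}2\|\Delta\|^2&\le\langle\Delta,Z(\epsilon^c-\epsilon^{c'})\rangle\\&\le-2hr+2\|\Delta\|\sqrt{2hr}+h\|\Delta\|\\&\le\|\Delta\|^2+h\|\Delta\|.\end{aligned}$$

This contradicts $\|\Delta\|>h$, so there is at most one solution.

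For fixed $\epsilon$, let $W(\epsilon)$ be the probability, over $M$ and $U$, that $c=\epsilon1_M$ is a solution and $\epsilon^c=\epsilon$. The sum of these probabilities is the expected number of solutions. Thus

$$\sum_\epsilon W(\epsilon)\le1.\tag{9}$$

**A lower bound on $W$.** Fix a regular $\epsilon$, and write $A=A(\epsilon)$ and $c=\epsilon1_M$. Let $Q$ be the law of a subset of $A$ that includes each element independently with probability $\tau'=2\tau/(1+\tau)$. For $M\subseteq A$,

$$2^{|M|}\tau^{|M|}(1-\tau)^{\ell-|M|}=(1+\tau)^{|A|}(1-\tau)^{\ell-|A|}\,Q(M).\tag{10}$$

Under $Q$ the entries of $c$ are independent, so

$$E_Q\|\Pi c\|^2\le\tau'^2N+\tau'k\le20\theta^2/N.$$

The event $i\in M$ is independent of $\sum_{j\ne i}\Pi_{ij}c_j$, which differs from $(\Pi c)_i$ by at most $\Pi_{ii}$. Hence

$$E_Q\sum_{i\in M}|(\Pi c)_i|\le\tau'\big(2k+\sqrt N\,E_Q\|\Pi c\|\big)\le42\theta^2/N.$$

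The mean of the operator in (iii) has norm at most $\tau'N/k\le h/4$. Its variance in Hilbert–Schmidt norm is at most $\tau'N\le2ah^2$. So (iii) fails with $Q$-probability at most $32a\le1/6$.

By Markov's inequality, with $Q$-probability at least $1/2$ the set $M$ satisfies (iii) and

$$\|g\|\le C\theta/\sqrt N,\qquad\sum_{i\in M}|g_i|\le C\theta^2/N.\tag{11}$$

Fix such an $M$. By (5), (6) and $h\le\sqrt N$, we have $\|g\|_\infty\le Ca\le1/2$ for small $a$. Consequently,

$$P(\epsilon^c=\epsilon\mid M)=2^{|M|-\ell}\prod_{i\notin M}(1-\epsilon_ig_i).$$

By (5), (7) and (11), we have $\|g\|^2\le Ca^2s$ and

$$\sum_{i\notin M}\epsilon_ig_i=\langle\Pi\epsilon,g\rangle-2\|\Pi c\|^2\le Cas.$$

Using $\ln(1-x)\ge-x-x^2$ for $|x|\le1/2$, we obtain for small $a$

$$P(\epsilon^c=\epsilon\mid M)\ge2^{|M|-\ell}e^{-s}.\tag{12}$$

Condition further on $\epsilon^c=\epsilon$. Then (i) holds, and it remains to check (ii). The variables $e_i$, $i\notin M$, are still independent. Each differs from $\epsilon_i$ with probability $|g_i|/(1+|g_i|)$ if $\epsilon_ig_i<0$, and with probability zero otherwise. Thus

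$$E(\epsilon_i-e_i)=\frac{\epsilon_i|g_i|-g_i}{1+|g_i|}\qquad(i\notin M).$$

It follows that the mean of $\epsilon_i-e_i-c_i+g_i$ is within $2g_i^2$ of $\epsilon_i|g_i|$ for $i\notin M$. For $i\in M$, this coordinate equals $g_i$. By (5), (7) and (11),

$$\|E\xi(c)\|\le\Big\|\sum_i\epsilon_i|g_i|z_i\Big\|+2\|g\|^2+2\sum_{i\in M}|g_i|\le Cah,$$

$$E\|\xi(c)-E\xi(c)\|^2\le4\sum_i|g_i|\le4\sqrt N\|g\|\le Cah^2.$$

For small $a$, condition (ii) therefore has conditional probability at least $1/2$. We now fix $a$ so that all the smallness requirements hold. Combining this with (10), (12) and $\tau^2N\le s$ gives

$$W(\epsilon)\ge\tfrac14\,2^{-\ell}e^{-s}(1+\tau)^{|A|}(1-\tau)^{\ell-|A|}\ge\tfrac14\,2^{-\ell}\exp\big(\tau(2|A|-\ell)-2s\big).$$

Substituting into (9), we find

$$E\big[1\{\epsilon\text{ regular}\}\,e^{\tau(2|A(\epsilon)|-\ell)}\big]\le4e^{2s}.$$

Hence the probability that $\epsilon$ is regular and $2|A(\epsilon)|-\ell>5sN/\theta$ is at most $4e^{-3s}\le e^{-s}$. We have proved the following.

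**Theorem 2.2** *Let $T$ be firmly nonexpansive, $\|z_i\|\le1$, $\ell\le N$, $h>0$ and $1\le s\le N/h^2$. For every $b$, with probability at least $1-3e^{-s}$ over uniform $\epsilon$,*

$$2|A(\epsilon)|-\ell\le CN\Big[\Big(\frac s{hN}\Big)^{1/3}+\frac s{h^2}\Big].$$

**Independent samples.** Let $t\ge1$ and $1\le m\le\sqrt{n/t}$. In this range,

$$\sqrt{t/n}\le(t/(mn))^{1/3},\qquad\bar t\le2n/m^2.\tag{13}$$

Let $z_1,\dots,z_\nu$, with $1\le\nu\le n$, be independent with a common law $P_0$ on the unit ball. Put $w=T(\sum_iz_i)$ and

$$\Gamma=\nu P_0(\langle w,z\rangle\le0)-\#\{i:\langle w,z_i\rangle\le m\}.$$

To bound $\Gamma$, draw a pool of $\ell=2\nu$ points from $P_0$, together with independent uniform signs. Let $\mathcal E$ be the event that the number of positive signs lies in $[\nu,\nu+m/4]$. By Stirling's formula, each integer in $[\nu,\nu+\sqrt\nu]$ has probability at least $c_0/\sqrt\nu$, for an absolute $c_0\in(0,1)$. Thus $P(\mathcal E)\ge c_0m/(4\sqrt n)$.

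Given signs in $\mathcal E$, take the first $\nu$ positive points as the sample. Then $\Gamma$ has its original distribution, and $\|w(\epsilon)-w\|\le m/4$. Set $b=m/4$ and $h=m/2$. The set $A(\epsilon)$ contains every sample point with $\langle w,z_i\rangle>m$, and every point of negative sign with $\langle w,z_i\rangle\le0$.

Given the signs and the sample, the number of points of the second kind is binomial with at least $\nu-m/4$ trials. With probability at least $1/2$ it is at least its mean minus one. In that case,

$$2|A(\epsilon)|-\ell\ge2(\Gamma-m/4-1).$$

Apply Theorem 2.2, conditionally on the pool, with $s=\bar t+\ln(48/c_0)$ and $N=(2+\ln(48/c_0))n$. Its hypotheses hold by (13). If $R$ denotes its bound, then

$$\frac{c_0m}{8\sqrt n}\,P(\Gamma>R/2+m/4+1)\le3e^{-s}.$$

The probability on the left is therefore at most $e^{-t}/2$. Absorbing $m/4+1$ by (13), we obtain:

**Corollary 2.1** *Let $T$ be firmly nonexpansive, $\nu\le n$, $t\ge1$ and $1\le m\le\sqrt{n/t}$. With probability at least $1-e^{-t}/2$,*

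$$\Gamma\le Cn\Big[\Big(\frac{\bar t}{mn}\Big)^{1/3}+\frac{\bar t}{m^2}\Big].$$

## 3 Generalization performance

### 3.1 Lower bound

Assume that $2\le t\le\sqrt n$, $1\le m\le\sqrt{n/t}/200$ and $m\beta<1$. In this range, the last condition follows from (3). Set

$$d=\Big\lfloor\frac1{32}\Big(\frac{t^2n}{m^2}\Big)^{1/3}\Big\rfloor,\qquad\sigma=\sqrt{\frac n{2d}}.$$

The bound on $m$ implies $d\ge\frac1{64}(t^2n/m^2)^{1/3}$ and $\sigma\ge16m$.

Let $x$ be uniform on $\{1,\dots,d\}$, and let $y$ be an independent fair sign. Give $H=\mathbb R^d$ the norm $\|p\|^2=\kappa^{-2}\sum_jp(j)^2$. Let $n_j$ be the number of examples with $x_i=j$, and let $S_j$ be the sum of their labels. Problem (1) separates over $j$, and its solution $\hat p_n(j)$ is $\beta S_j$ truncated to $[-1,1]$.

Suppose that $|S_j|>m$ for every $j$. Then the test error is $1/2$. The only margin errors in cell $j$ are its $(n_j-|S_j|)/2$ minority examples. Hence

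$$G_m=\frac1{2n}\sum_j|S_j|.\tag{14}$$

By the Chernoff bound, the probability that some $n_j$ is less than $\sigma^2$ is at most

$$de^{-n/(8d)}\le128d^3/n^2\le1/256.$$

Condition on counts with all $n_j\ge\sigma^2$. The $S_j$ are now independent. Each has a fixed parity and atoms of mass at most $1/\sigma$, so $P(|S_j|\le r)\le(r+1)/\sigma$. It follows that

$$P\big(\min_j|S_j|>m\big)\ge(1-2m/\sigma)^d\ge e^{-4md/\sigma}\ge e^{-t/32}.$$

Conditioning on this event makes each $|S_j|$ stochastically larger. So $|S_j|\le\sigma/16$ still has probability at most $1/8$. By Markov's inequality, with conditional probability at least $3/4$, at least half the cells have $|S_j|>\sigma/16$. Then (14) gives

$$G_m\ge\frac{d\sigma}{64n}\ge\frac1{800}\Big(\frac t{mn}\Big)^{1/3}.$$

The total probability is at least $\frac{255}{256}\cdot\frac34e^{-t/32}$, which exceeds $3e^{-t}$. This proves:

**Theorem 3.1** *Let $2\le t\le\sqrt n$, $1\le m\le\sqrt{n/t}/200$ and $m\beta<1$. There are $H$ and $D$, with $\|q_x\|=\kappa$, for which the solution of (1) satisfies*

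$$P\Big(G_m\ge\frac1{800}\Big(\frac t{mn}\Big)^{1/3}\Big)>3e^{-t}.$$

This classifier is the histogram rule on pure noise, a classical test case for error estimates [5]. Its training error is known to be too small by order $\sqrt{d/n}$. A margin corrects this only through cells that are nearly tied. We have taken $d$ as large as possible while leaving a sufficient chance that no such cell exists.

The obstruction does not appear in expectation. The leave-one-out bound of Jaakkola and Haussler [6] needs only $m=1$ and has no remainder. It bounds the expected error of the machine trained on $n-1$ examples with the same $\beta$.

### 3.2 Upper bound

Assume (3), $t\ge1$ and $1\le m\le\sqrt{n/t}$. We may assume $40t\le n$, since otherwise (13) makes the desired bound trivial.

For the hinge loss, Corollary 2.1 of [12] states that

$$P(\|\hat p_n-\hat p\|\ge\delta)\le2\exp\Big(-\frac{n\lambda^2\delta^2}{8(4\kappa^2+\kappa\lambda\delta)}\Big).$$

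Take $\delta=\kappa\sqrt{40t/n}/\lambda$. By (3), with probability at least $1-2e^{-t}$,

$$\sup_x|\hat p_n(x)-\hat p(x)|<1/2.\tag{15}$$

Let $B=\{(x,y):y\hat p(x)\le1/2\}$, a set that does not depend on the sample. Under (15), all errors of $\hat p_n$ lie in $B$. Moreover, every point of $B$ has $y\hat p_n(x)<1$, where the hinge loss is linear.

Put $z_i=y_iq_{x_i}/\kappa$ and $w=\kappa p/\beta$, so that $y_ip(x_i)=\beta\langle w,z_i\rangle$. Up to a positive factor, the objective in (1) becomes

$$\sum_i(\beta^{-1}-\langle w,z_i\rangle)_++\tfrac12\|w\|^2.\tag{16}$$

Condition on $J=\{i:(x_i,y_i)\in B\}$ and on the examples outside $J$. The $\nu=|J|$ remaining vectors $z_i$ are independent. Their common law $P_0$ is that of $yq_x/\kappa$ given $B$. Let $T$ be the proximal map of

$$\Phi(w)=\sum_{i\notin J}(\beta^{-1}-\langle w,z_i\rangle)_+.$$

Corollary 2.1 applies to $\tilde w=T(\sum_{i\in J}z_i)$. If $J$ is empty, we put $\Gamma=0$.

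The vector $\tilde w$ minimizes the strictly convex function obtained from (16) by dropping the positive-part operation for $i\in J$. Under (15), this function agrees with (16) in a neighborhood of $\kappa\hat p_n/\beta$. The two minimizers therefore coincide. Since all errors lie in $B$, it follows that

$$nG_m\le\Gamma+(nD(B)-\nu)_+.$$

By Hoeffding's inequality, the last term exceeds $\sqrt{nt}$ with probability at most $e^{-2t}\le e^{-t}/2$. Adding the three failure probabilities and using (13), we obtain:

**Theorem 3.2** *Assume (3), $t\ge1$ and $1\le m\le\sqrt{n/t}$. For every $H$ with $\|q_x\|\le\kappa$ and every $D$, with probability at least $1-3e^{-t}$,*

$$G_m\le C\Big[\Big(\frac{\bar t}{mn}\Big)^{1/3}+\frac{\bar t}{m^2}\Big],\qquad\bar t=t+\ln\frac{\sqrt n}m.$$

The second term is at most the first when $m^5\ge n\bar t^{\,2}$. At $m=\sqrt{n/t}$ we have $\bar t\le2t$, and both terms are $O(\sqrt{t/n})$ if $t\le n^{1/3}$. Together with Theorem 3.1, this gives:

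**Corollary 3.1** *Assume (3) and $2\le t\le n^{1/3}$.*

*(a) If $(n\bar t^{\,2})^{1/5}\le m\le\sqrt{n/t}/200$, then*

$$\frac1{800}\Big(\frac t{mn}\Big)^{1/3}\le\varepsilon^*(m)\le C\Big(\frac{\bar t}{mn}\Big)^{1/3}.$$

*The two sides agree up to an absolute constant whenever $t\ge\ln(\sqrt n/m)$.*

*(b) We have $\varepsilon^*(\sqrt{n/t})\le C\sqrt{t/n}$. Conversely, if $m,L\ge1$ and $\varepsilon^*(m)\le L\sqrt{t/n}$, then $m\ge(800L)^{-3}\sqrt{n/t}$.*

Part (b) says how far (2) can be improved while keeping the order of its remainder. The margin $\kappa^2\sqrt t/(\lambda\sqrt n)$ can be replaced by $\kappa^2/(\lambda\sqrt{nt})$, and by nothing of smaller order. Thus Zhang's dependence on $n$ and $\lambda$ is optimal, while the required margin decreases as the confidence increases.

We now compare Theorem 3.2 with other methods. Larsen and Schalburg [7] give the optimal margin bound that holds for all linear predictors simultaneously. With $\|\hat p_n\|^2\le2/\lambda$, fixed $t$ and a constant training margin error, it gives a remainder of order $1/(m\sqrt\beta)$. Applying Rademacher complexity [1] only to Zhang's ball around $\hat p$ improves this to

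$$G_m=O\big(\sqrt t/m+\sqrt{t/n}\big).$$

Stability gives the same dependence on $m$. The ramp loss of width $m\beta$ is $(2/m)$-uniformly stable for (1) [2]. Nguyen-Cung and Nguyen [9, 10], improving on [4], proved the optimal tail bound for uniformly stable algorithms. Here it yields

$$G_m=O\big(t/m+\sqrt{t/n}\big).$$

For fixed $t$, Theorem 3.2 is of smaller order than both bounds whenever $\ln n\ll m\ll\sqrt n$. For example, at $m=n^{1/4}$ they give $n^{-1/4}$. The true worst-case remainder is $n^{-5/12}$, up to a factor $(\ln n)^{1/3}$.

Closeness to $\hat p$ cannot by itself explain this improvement. In the example of Section 3.1 we have $\hat p=0$. Take $d=\lfloor n/m^2\rfloor$ instead, and consider $p(j)=2m\beta\operatorname{sign}(S_j)$, with $\operatorname{sign}(0)=1$. This predictor satisfies $\|p-\hat p\|\le2\kappa/(\lambda\sqrt n)$, so it lies in Zhang's ball. Its test error exceeds its training margin error by $\sum_j|S_j|/(2n)$, which has mean of order $1/m$.

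## 4 Conclusion

We have shown that, under (3), the margin in Zhang's additive classification bound has the optimal dependence on $n$ and $\lambda$. Over a polynomial range of smaller margins, the worst-case remainder follows a cube-root law. The lower bound comes from a histogram rule with no near ties. The upper bound combines Zhang's convergence theorem with the monotonicity of the proximal map.

We have not determined the remainder for $m$ below about $n^{1/5}$, or for $\lambda$ below the threshold (3). We also do not know whether the logarithm in $\bar t$ is needed at fixed confidence.
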